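# Exact bandwidth conditions and optimal uniform rates for Fréchet single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single index models for responses in a metric space are fitted by running local Fréchet regression along every candidate direction. Their theory therefore rests on convergence that is uniform over directions and predictor values. Existing results give sufficient bandwidth conditions when all projected densities are bounded away from zero, a property that no bounded predictor density with bounded support has in dimension two or more. We remove this restriction and find the exact condition. An explicit functional $\tau(h)$ of the design is introduced, and uniform consistency is proved in every bounded separable metric space when $n/\tau(h)\to\infty$. For a broad class of designs this condition is also necessary. Under the earlier density bounds it reduces to $nh/\log n\to\infty$, whatever the dimension $p$. On a ball it becomes $nh^{(p+1)/2}/\log n\to\infty$, and on a convex body with a vertex it becomes $nh^p\to\infty$. The same functional determines uniform rates, for which matching minimax lower bounds are given. The index estimator remains consistent under $nh/\log n\to\infty$, even when uniform consistency fails.

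## 1 Introduction

Distributions, networks and directions are examples of responses that can be compared through a metric but cannot be averaged in the usual way. Their central value is described by the Fréchet mean [9]. Conditional Fréchet means, and a local linear method for estimating them, were introduced in [16]. Uniform convergence of this method was established in [7] for a scalar predictor. Sharper uniform rates, still for a fixed predictor, were obtained recently in [14, 15].

With $p\ge2$ predictors, it is natural to smooth along a single projection $\theta'X$. Following the approach of [13] for scalar responses, Ghosal, Meiring and Petersen [11] and Bhattacharjee and Müller [3] independently proposed the Fréchet single index (FSI) model. Since the direction is unknown, the smoother has to be controlled in all directions at once. Theorem 1 of [11] asserts uniform consistency for bandwidths $h\to0$ such that
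$$
\frac{nh}{\log(1/h)}\to\infty\qquad\text{and}\qquad\frac{h^2n^{(p+3)/(p+2)}}{(\log n)^3}\to\infty. \tag{1}
$$
Under additional entropy and quadratic growth conditions, the uniform rate $n^{-1/(3+\epsilon)}$ appears in [3]. It appears most recently, for directions near the true one, in [6, Theorem 6].

Both [11] and [6] bound the density of $\theta'X$ away from zero on its whole support. For ordinary designs, however, this density vanishes at the ends of the support, where the smoothing window is a thin cap of the predictor domain. We show that the masses of the windows, together with the number of essentially different ones, decide whether uniform consistency holds. Both features are captured by a single quantity $\tau(h)$.

Section 2 recalls local Fréchet regression. Section 3 states the sufficient condition, its converse, the rates and the minimax bound, and compares them with earlier work. Section 4 evaluates $\tau(h)$ for standard designs, Section 5 discusses the scope of the results, and Section 6 contains the proofs.

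## 2 Background on Fréchet Regression

Let $(\Omega,d)$ be a bounded separable metric space, scaled to have diameter at most one. For a random pair $(X,Y)\in\mathbb R^p\times\Omega$, the Fréchet regression function is
$$
m_\oplus(x)=\operatorname*{argmin}_{\omega\in\Omega}E\{d^2(Y,\omega)\mid X=x\}.
$$

### 2.1 Local Fréchet Regression

Consider data $(U_i,Y_i)$, $i=1,\dots,n$, with real $U_i$, and fix a kernel $K$, a bandwidth $h$ and a point $u$. Put $\xi_i=(U_i-u)/h$ and $\hat\mu_k=n^{-1}\sum_iK(\xi_i)\xi_i^k$. The estimator of [16] minimizes
$$
\omega\mapsto\frac1n\sum_{i=1}^n\hat r_i\,d^2(Y_i,\omega),\qquad
\hat r_i=\frac{K(\xi_i)(\hat\mu_2-\hat\mu_1\xi_i)}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}. \tag{2}
$$
The $\hat r_i$ are the local linear weights, and some of them may be negative.

## 3 The Fréchet Single Index Model

### 3.1 Model Definition

Fix $p\ge2$. Suppose that $X$ has compact support $\mathcal X$, whose convex hull $\mathcal H$ has nonempty interior. Define
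$$
\mathcal U_\theta=\{\theta'z:z\in\mathcal H\},\qquad T=\{t=(\theta,u):\|\theta\|=1,\ u\in\mathcal U_\theta\}.
$$
Let $Q_t$ be a version of the law of $Y$ given $\theta'X=u$, and write $Q_tf=\int f\,dQ_t$. Set
$$
\Lambda(\omega,t)=Q_t\,d^2(\cdot,\omega),\qquad g(t)=\operatorname*{argmin}_{\omega\in\Omega}\Lambda(\omega,t).
$$
The FSI model states that $m_\oplus(x)=g(\theta_0,\theta_0'x)$ for a unit vector $\theta_0$. We call $\theta_0$ identifiable if $W(\theta)=E\,d^2\{Y,g(\theta,\theta'X)\}$ is minimized only at $\pm\theta_0$. As with Theorem 1 of [11], our four theorems do not require the model to hold.

### 3.2 Estimation

Given independent copies $(X_i,Y_i)$ of $(X,Y)$, let $\hat\Lambda(\omega,t)$ be the criterion (2) with $U_i=\theta'X_i$. Let $\hat g(t)$ be any point at which $\hat\Lambda(\cdot,t)$ is within $n^{-2}$ of its infimum. This covers exact minimizers without assuming that they exist. The error of interest is
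$$
\Delta_n=\sup_{t\in T}d\{\hat g(t),g(t)\}.
$$
If the denominator in (2) vanishes for some $t$, the estimator is undefined there and we put $\Delta_n=1$.

The index estimator $\hat\theta$ of [11] minimizes, to within $1/n$,
$$
W_n(\theta)=\frac1n\sum_{i=1}^nd^2\{Y_i,\hat g(\theta,\theta'X_i)\}.
$$
In this sum, undefined fitted values may be replaced by arbitrary points.

### 3.3 Theoretical Properties

The mass of the smoothing window at $t=(\theta,u)$, and the smallest such mass, are
$$
v_h(t)=P(|\theta'X-u|\le h),\qquad v_*=\inf_{t\in T}v_h(t).
$$
We use the following assumptions.

**(D)** There are $D,\alpha\ge1$ such that $v_{\lambda h}(t)\le D\lambda^\alpha v_h(t)$ for all $t\in T$, $h>0$ and $\lambda\ge1$.

**(K)** $K$ is a continuous symmetric probability density of bounded variation, and $\int(1+|w|)^{\alpha+3}|dK(w)|<\infty$.

**(C)** As $b\to0$,
$$
\varpi(b):=\sup\big\{|Q_{\theta,u}f-Q_{\theta,\tilde u}f|:\ \|\theta\|=1,\ u,\tilde u\in\mathcal U_\theta,\ |u-\tilde u|\le b,\ f\text{ is 1-Lipschitz}\big\}\to0.
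$$

**(M)** The minimizers $g(t)$ exist and, for every $\epsilon>0$,
$$
\inf_{t\in T}\ \inf_{d(\omega,g(t))>\epsilon}\{\Lambda(\omega,t)-\Lambda(g(t),t)\}>0.
$$

Assumption (D) allows the projected densities to vanish at polynomial rates. It implies that $\mathcal U_\theta$ is the support of $\theta'X$, so $\Delta_n$ is the supremum over $\theta$ and $x\in\mathcal X$ studied in [11]. Vanishing and doubling designs for one scalar predictor were considered in [10] and [17]. Assumption (K) admits the Gaussian and Epanechnikov kernels. Assumption (C) is equicontinuity in the 1-Wasserstein metric, and (M) is the separation condition of [11].

Let $\vartheta$ be uniform on the unit sphere, and let $Z$ be uniform on $\mathcal H$ and independent of $\vartheta$. For $0<h<1$, define the *critical sample size* $\tau(h)$ as the unique solution of
$$
E\exp\{-\tau(h)\,v_h(\vartheta,\vartheta'Z)\}=h^p. \tag{3}
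$$
Informally, it is the sample size at which a randomly placed window is empty with probability $h^p$. Lemma 1 and the definition give, for small $h$,
$$
c/v_*\le\tau(h)\le p\log(1/h)/v_*. \tag{4}
$$
Section 4 shows that both extremes occur.

**Theorem 1.** *Suppose that (D), (K) and (C) hold, $h\to0$ and $n/\tau(h)\to\infty$. Then the weights are defined for all $t$ with probability tending to one, and*
$$
\sup_{t\in T}\sup_{\omega\in\Omega}|\hat\Lambda(\omega,t)-\Lambda(\omega,t)|=o_P(1).
$$
*If (M) also holds, then $\Delta_n=o_P(1)$. Both convergences are almost sure if, in addition, $nv_*/\log n\to\infty$.*

Neither total boundedness of $\Omega$ nor an entropy condition is needed. The converse requires somewhat more of the design. We write $|A|$ for the volume of $A$.

**(G)** One of the following holds.

- i) There are $c,C>0$ such that $ch\le v_h(t)\le Ch$ for all $t\in T$ and $h\le1$.
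- ii) $\mathcal X$ is convex, and there is $G\ge 1$ such that $P(X\in A)\le G\,P(X\in B)\,|A|/|B|$ for all convex bodies $B\subset\mathcal X$ and Borel sets $A\subset B$.

Either part implies (D), by Lemma 4. Part ii) holds for every density that is bounded above and away from zero on a convex body. More generally, it holds for densities comparable to $\phi^a$, with $\phi\ge0$ concave and $a\ge0$, because $\phi\ge\phi(x)/2$ on $(x+B)/2$.

**Theorem 2.** *Suppose that (G), (K) and (C) hold and that $K$ has compact support. Let $\Omega=[0,1]$ and $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$. There is $c>0$ such that, for all $n$ and all sufficiently small $h$,*
$$
P\Big(\Delta_n\ge c\min\big\{1,\sqrt{\tau(h)/n}\big\}\Big)\ge c.
$$
*Consequently, when $h\to0$, we have $\Delta_n=o_P(1)$ if and only if $n/\tau(h)\to\infty$.*

We turn to rates. Fix $r_0\in(0,1]$, and let $\mathcal F_n$ consist of the normalized increments
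$$
y\mapsto\frac{d^2(y,\omega)-d^2(y,\tilde\omega)}{2\max\{d(\omega,\tilde\omega),1/n\}},\qquad \tilde\omega\in g(T),\quad d(\omega,\tilde\omega)\le r_0.
$$
These functions are bounded by one. For a class $\mathcal F$ and independent random signs $\varepsilon_i$, put
$$
R(\mathcal F)=\max_{m\le n}\ \sup_{y_1,\dots,y_m}m^{-1/2}E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\varepsilon_if(y_i)\Big|,\qquad R_n=R(\mathcal F_n).
$$
By Lemma 5, $R_n\le2$ for subsets of Hilbert spaces, which include bounded sets of univariate distributions under the 2-Wasserstein metric. Under the local entropy condition of [6], $R_n=O(\sqrt{\log n})$.

For $1<s\le2$, the $s$-Hölder seminorm of a function means the $(s-1)$-Hölder seminorm of its derivative.

**(S)** There are $\beta>1$ and $c>0$ such that $\Lambda(\omega,t)-\Lambda(g(t),t)\ge c\,d^\beta(\omega,g(t))$ whenever $d(\omega,g(t))\le r_0$. For some $s\in(0,2]$, the $s$-Hölder seminorm of $u\mapsto Q_{\theta,u}f$ is bounded uniformly in $\theta$, $n$ and $f\in\mathcal F_n$.

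**Theorem 3.** *Suppose that (D), (K) and (S) hold. If $r_0<1$, suppose also (C) and (M). If*
$$
e_n=h^s+\sqrt{\frac{\tau(h)}n}+\frac{R_n}{\sqrt{nv_*}}\to0,
$$
*then $\Delta_n=O_P(e_n^{1/(\beta-1)}+n^{-1})$. For fixed $\gamma>0$, the same statement holds for the supremum over $\{t:v_h(t)\ge\gamma h\}$, with $e_n$ replaced by $h^s+[\{\log(1/h)+R_n^2\}/(nh)]^{1/2}$.*

When $\beta=2$ and $R_n$ is bounded, (4) reduces the rate to $h^s+\sqrt{\tau(h)/n}$. Theorem 2 shows that the second term is exact for this estimator. The next theorem concerns all estimators.

**Theorem 4.** *Let $X$ be uniform on a convex body $\mathcal X$. Suppose that $s\le1$, or that $s\le2$ and $\mathcal X$ is an ellipsoid. Let $\mathcal P_s$ be the set of laws of $(X,Y)$ with $Y\in[0,1]$ for which every $g(\theta,\cdot)$ has $s$-Hölder seminorm at most one. Let $h_n$ solve $nh_n^{2s}=\tau(h_n)$. Then, for some $c>0$ and all large $n$,*
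$$
\inf_{\tilde g}\sup_{P\in\mathcal P_s}P\Big(\sup_{t\in T}|\tilde g(t)-g(t)|\ge ch_n^s\Big)\ge c.
$$
*Under (K), the local Fréchet estimator with bandwidth $h_n$ has $\Delta_n=O_P(h_n^s)$ uniformly over $\mathcal P_s$.*

Only a small fraction of the observations lie at the centers of light windows, so the index can be estimated under weaker conditions. Let $T_\gamma$ be the set of $(\theta,u)\in T$ with $u$ at distance at least $\gamma$ from the endpoints of $\mathcal U_\theta$.

**Corollary 1.** *Suppose that (D) and (K) hold, that (C) and (M) hold on $T_\gamma$ for every $\gamma>0$, and that $\theta_0$ is identifiable. If $h\to0$ and $nh/\log n\to\infty$, then $\min_\pm\|\hat\theta\pm\theta_0\|=o_P(1)$.*

No trimming of $W_n$ is involved.

### 3.4 Comparison with Existing Results

Parts ii) and iii) of assumption (F) in [11] bound $f_{\theta'X}$ from below, and bound the second derivatives of $f_{\theta'X}$ and $f_{\theta'X\mid Y}$. A probability density with bounded second derivative, on an interval whose length is bounded above and below, is bounded together with its first derivative. Since $dQ_{\theta,u}/dF_Y=f_{\theta'X\mid Y}(u\mid\cdot)/f_{\theta'X}(u)$, these two parts imply (G) i), (C), and the Hölder condition in (S) with $s=2$.

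In that setting $\tau(h)\asymp h^{-1}\log(1/h)$. Theorems 1 and 2 therefore show that the first condition in (1) is necessary and sufficient, and that the second can be deleted. With $\alpha=1$, our (K) follows from the kernel assumption of [11] whenever $K$ has monotone tails. Under quadratic growth and local entropy, Theorem 3 improves the rate $n^{-1/(3+\epsilon)}$ of [3, 6] to $(\log n/n)^{2/5}$.

There is a further reason to drop the lower density bound. Assumption (F) of [11] also requires $X$ to have a density and a Lipschitz Rosenblatt transformation. This transformation carries $X$ to a uniform vector, so $P(X\in A)\le C|A|$. Let $x_0\in\mathcal X$ have maximal norm, and take $\theta=x_0/\|x_0\|$. The window at $(\theta,\|x_0\|)$ lies in a cap of a ball, and so has mass $O(h^{(p+1)/2})=o(h)$. Thus the parts of (F), as stated, cannot hold together when $p\ge2$. Parts ii) and iii) alone can hold, for instance with $X$ uniform on the unit sphere of $\mathbb R^3$.

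The lower bound cannot simply be omitted while (1) is kept. The bandwidth $h=n^{-1/2}$ satisfies (1), but by Theorem 2 and Proposition 1 it gives an inconsistent estimator under (G) ii) for every $p\ge3$.

## 4 Examples of Predictor Designs

A point $x_0\in\mathcal X$ is called a vertex if $\theta'(x_0-z)\ge c\|x_0-z\|$ for some unit vector $\theta$, some $c>0$ and all $z\in\mathcal X$.

**Proposition 1.** *The following hold for small $h$.*

- *(a) Under (G) i), $\tau(h)\asymp h^{-1}\log(1/h)$.*
- *(b) If (D) holds and $X$ has a bounded density, then $\tau(h)\ge ch^{-(p+1)/2}\log(1/h)$.*
- *(c) If $\mathcal X$ is convex and the density is bounded above and away from zero on $\mathcal X$, then $\tau(h)\le Ch^{-p}$. This order is attained if $\mathcal X$ has a vertex. The order in (b) is attained if $\mathcal X$ is a union of balls of a fixed radius.*

The table lists the resulting conditions, and the rates from Theorem 3 when $\beta=2$ and $R_n$ is bounded. The first two rates also hold when $R_n=O(\sqrt{\log n})$.

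| Design | Exact condition | Optimized uniform rate |
|---|---|---|
| Projected densities bounded above and below | $nh/\log n\to\infty$ | $(\log n/n)^{s/(2s+1)}$ |
| Uniform on a ball or ellipsoid | $nh^{(p+1)/2}/\log n\to\infty$ | $(\log n/n)^{2s/(4s+p+1)}$ |
| Uniform on a convex body with a vertex | $nh^p\to\infty$ | $n^{-s/(2s+p)}$ |

For example, the customary bandwidth $h\asymp n^{-1/5}$ gives uniform consistency on a ball exactly when $p\le8$. A similar contrast between smooth bodies and polytopes is known for the Hausdorff error of random convex hulls [5].

The shape of the support also affects (C). Suppose that $X$ has a positive continuous density on a convex body, and that the law of $Y$ given $X=x$ is weakly continuous in $x$. Sections through the interior vary continuously, so (C) holds on each $T_\gamma$. If the body is strictly convex, as is an intersection of finitely many balls, the sections shrink to points at the boundary and (C) holds on all of $T$.

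On a square, (C) can fail, and the conclusion of Theorem 1 fails with it. Let $X$ be uniform on $[0,1]^2$ and $E(Y\mid X)=X_2$. Then $g(\theta,0)=0$ for $\theta\propto(1,b)$ with $b>0$, whereas $g((1,0),0)=1/2$. The exact minimizer $\hat g$ is continuous wherever it is defined, so $\Delta_n\ge1/4$ for every bandwidth. Corollary 1 still applies to this example.

## 5 Discussion

Projection removes the curse of dimensionality from the bulk of the data, as the second part of Theorem 3 and Corollary 1 show. It does not remove it from the edges, and $\tau(h)$ measures how much remains.

Some limitations should be noted. Necessity is proved for compactly supported kernels and under (G), whereas sufficiency needs only (D). For $1<s\le2$, the minimax bound is proved only for ellipsoids. That bound concerns the whole family $g(\theta,\cdot)$ without assuming the FSI model, so it does not exclude faster estimation of the true link under the model. We have not studied the rate of $\hat\theta$.

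## 6 Proofs

Throughout, $h$ is sufficiently small, and $c,C$ are positive constants that do not depend on $n$, $h$ or $t$. We write $P_n$ for the empirical measure and $P(A)$ for $P(X\in A)$, and use outer probability where needed. The theorems of John, Brunn and Alexandrov from convex geometry are used in their standard forms; see [18]. For $t=(\theta,u)$, put
$$
\ell_t(z)=\theta'z-u,\qquad\xi_t=\ell_t(X)/h,\qquad S_t(\lambda)=\{z\in\mathcal H:|\ell_t(z)|\le\lambda h\},
$$
and abbreviate $S_t=S_t(1)$ and $v_t=v_h(t)$.

### 6.1 Lemmas 1–5 and their proofs

Lemma 1 shows that $\tau(h)$ counts windows according to their mass. Its volume argument is inspired by economic cap coverings [2] and by the use of polar volumes to count caps [1]. Lemmas 2 and 3 control the smoother by localizing Talagrand's inequality, a technique used in [8, 12]. Lemma 4 supplies nearly disjoint windows for the lower bounds, and Lemma 5 bounds $R_n$.

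Let $q_t=h+|\ell_t|$. We compare windows through Thompson's metric [21] applied to these functions:
$$
\rho(t,\tilde t)=\sup_{z\in\mathcal H}\big|\log\{q_t(z)/q_{\tilde t}(z)\}\big|.
$$
This is a continuous pseudometric on the compact set $T$. Contracting $S_t(\lambda)$ towards a zero of $\ell_t$ in $\mathcal H$ shows that $|S_t(\lambda)|\le\lambda^p|S_t|$ for $\lambda\ge1$. Together with (D), this gives
$$
\rho(t,\tilde t)\le a\ \Longrightarrow\ S_{\tilde t}(\lambda)\subset S_t\{e^a(1+\lambda)\},\quad v_{\tilde t}\asymp v_t,\quad|S_{\tilde t}|\asymp|S_t|, \tag{5}
$$
with constants depending on $a$.

For an affine function $\ell$, let $\|\ell\|_t=h^{-1}\sup_{S_t}|\ell|$. Then
$$
\|\nabla\ell\|\le C\|\ell\|_t,\qquad|\ell|\le2\|\ell\|_t\,q_t\ \text{ on }\mathcal H. \tag{6}
$$
To see this, take $x\in\mathcal H$ with $\ell_t(x)=0$. The window $S_t$ contains $x+(h/\operatorname{diam}\mathcal H)(\mathcal H-x)$, and hence a ball of radius $ch$. This proves the first bound. The second is clear on $S_t$. If $|\ell_t(z)|=\lambda h>h$, then $\tilde z=x+(z-x)/\lambda$ lies in $S_t$, and the bound follows from $\ell(z)=\lambda\ell(\tilde z)-(\lambda-1)\ell(x)$.

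**Lemma 1.** *Assume (D) and fix $a>0$. Let $t_1,\dots,t_N$ be a maximal subset of $T$ with pairwise $\rho$-distances greater than $a$, numbered so that $v_j=v_{t_j}$ is nondecreasing. With constants depending on $a$,*
$$
N\le Ch^{-p},\qquad\tau(h)\asymp\max_{j\le N}\frac{\log(1+j)}{v_j}.
$$
*In particular, $\tau(h)\ge c/v_*$.*

*Proof.* Define $\nu(dt)=h^{-p-1}|S_t|\,d\theta\,du$. We first show that every $\rho$-ball $B$ of fixed radius has $\nu(B)\asymp1$. Let $t$ be its center.

Identify affine functions with their coefficient vectors in $\mathbb R^{p+1}$, and put $\mathcal A_t=\{\ell:\|\ell\|_t\le1\}$. By John's theorem, a volume-preserving affine map places $S_t$ between concentric balls of radii $b$ and $pb$, where $b^p\asymp|S_t|$. The induced linear map on coefficients has determinant $\pm1$. Hence
$$
|\mathcal A_t|\asymp h(h/b)^p\asymp h^{p+1}/|S_t|.
$$
The map $(\varsigma,\tilde t)\mapsto\varsigma\ell_{\tilde t}$, $\varsigma>0$, is injective with Jacobian $\varsigma^p$. By (5), it therefore suffices to show that
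$$
\tilde B=\{\varsigma\ell_{\tilde t}:\tilde t\in B,\ 1/2\le\varsigma\le2\}
$$
has volume comparable to $|\mathcal A_t|$. The definition of $\rho$ gives $\tilde B\subset C\mathcal A_t$.

Conversely, $\ell_t$ takes the value $0$ and one of the values $\pm h$ on $\mathcal H$. By symmetry, suppose that it takes the value $h$. For small $\eta>0$, consider any $\ell\in\ell_t-\eta h+\eta\mathcal A_t$. It is nonpositive where $\ell_t=0$ and positive where $\ell_t=h$, so it vanishes somewhere on $\mathcal H$. By (6), $\ell=\varsigma\ell_{\tilde t}$ with $\tilde t\in T$, $|\varsigma-1|\le C\eta$ and $|\ell_{\tilde t}-\ell_t|\le C\eta q_t$. Thus $\ell\in\tilde B$ for a sufficiently small fixed $\eta$, which proves $\nu(B)\asymp1$.

The balls of radius $a$ around the $t_j$ cover $T$, and those of radius $a/2$ are disjoint. Since $\int|S_{(\theta,u)}|\,du\le2h|\mathcal H|$, we obtain $N\le C\nu(T)\le Ch^{-p}$.

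Put $\Phi(m)=h^{-p}E\exp\{-mv_h(\vartheta,\vartheta'Z)\}$. By Fubini's theorem,
$$
\int e^{-mv_t}\nu(dt)=h^{-p-1}\int d\theta\int_{\mathcal H}dz\int_{u\in\mathcal U_\theta,\ |u-\theta'z|\le h}e^{-mv_h(\theta,u)}\,du.
$$
The inner interval has length between $h$ and $2h$, and on it $v_h(\theta,u)\asymp v_h(\theta,\theta'z)$ by (D). Estimating the left side with the two families of balls and (5) gives
$$
c\sum_je^{-Cmv_j}\le\Phi(m)\le C\sum_je^{-cmv_j}\qquad(m>0). \tag{7}
$$

Let $\tau^*$ be the maximum in the statement. Then $\Phi(L\tau^*)\le C\sum_j(1+j)^{-cL}<1$ for a large constant $L$, so $\tau(h)\le L\tau^*$.

In the other direction, (7) gives $1\ge cj\exp\{-C\tau(h)v_j\}$. Hence $\log(1+j)\le C\tau(h)v_j$ for all $j\ge j_0$, where $j_0$ is a constant. To treat $j<j_0$, write $t_1=(\theta,u)$ and consider the points $(\theta,u\pm ke^{3a}h)$, $k=1,\dots,j_0$, with the sign chosen so that they lie in $T$. Their pairwise distances exceed $2a$, and their masses are at most $Cv_1$ by (D). Their nearest net points are therefore distinct, so $N\ge j_0$ and $v_{j_0}\le Cv_1$. The bound for $j_0$ thus extends to all smaller $j$. Finally, $v_1\asymp v_*$ by (5). ∎

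**Lemma 2.** *Assume (D) and (K). Let $\mathcal F$ be a class of measurable functions $\Omega\to[-1,1]$ that is separable in the supremum norm. Let $\zeta\ge1$, and suppose that*
$$
\delta=\frac{\tau(h)}n+\frac{R(\mathcal F)^2+\zeta}{nv_*}\le1.
$$
*Let $\kappa(w)$ be any of $K(w)$, $wK(w)$, $|w|K(w)$ and $w^2K(w)$. With probability at least $1-Ce^{-\zeta}$,*
$$
\sup_{t\in T}\sup_{f\in\mathcal F}v_t^{-1}\big|(P_n-P)\{\kappa(\xi_t)f(Y)\}\big|\le C\sqrt\delta.
$$
*For the supremum over $\{t:v_t\ge\gamma h\}$, one may take $\delta=\{\log(1/h)+R(\mathcal F)^2+\zeta\}/(nh)$, with $C$ depending on $\gamma$.*

*Proof.* Write $R=R(\mathcal F)$. A slab is a set $\{z:\theta'z\in I\}$ with $I$ an interval. Slabs form a VC class. For a Borel set $A$, let
$$
U_A=\sup_{B\text{ slab}}\ \sup_{f\in\mathcal F}\big|(P_n-P)\{1_{A\cap B}(X)f(Y)\}\big|.
$$

Condition on the data, let $m$ be the number of $X_i$ in $A$, and set $\Gamma_B=\sup_f|\sum_{X_i\in A\cap B}\varepsilon_if(Y_i)|$. Suppose that $B$ and $\tilde B$ differ on $k$ of these $m$ points. Then $|\Gamma_B-\Gamma_{\tilde B}|$ is bounded by the supremum of a signed sum over those $k$ points. That supremum has mean at most $R\sqrt k$, and so has sub-Gaussian norm at most $C(1+R)\sqrt k$ by the bounded differences inequality.

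Chaining over the VC class [23, Corollary 2.2.5 and Theorem 2.6.4] gives $E_\varepsilon\sup_B\Gamma_B\le C(1+R)\sqrt m$. By symmetrization, $EU_A\le C(1+R)\sqrt{P(A)/n}$. The functions in $U_A$ are bounded by one and have variance at most $P(A)$. Talagrand's inequality [4] then shows that, with probability at least $1-e^{-x}$,
$$
U_A\le C\sqrt{P(A)(1+R^2+x)/n}+Cx/n. \tag{8}
$$

Take the net of Lemma 1 with $a=1$. For $k\ge0$, apply (8) to $A_{jk}=S_{t_j}(2^{k+3})$ with $x_{jk}=\zeta+k+2\log(1+j)$. The failure probabilities sum to at most $Ce^{-\zeta}$. By (D) and Lemma 1,
$$
P(A_{jk})\le C2^{k\alpha}v_j,\qquad1+R^2+x_{jk}\le C(1+k)n\delta v_j.
$$
Hence $U_{A_{jk}}\le C2^{k\alpha}v_j\sqrt\delta$ for all $j$ and $k$.

If $\rho(t,t_j)\le1$ and $\lambda\le2^k$, then $S_t(\lambda)\subset A_{jk}$ by (5). Therefore, simultaneously for all $t$, $f$, $\lambda>0$ and intervals $I\subset[-\lambda,\lambda]$,
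$$
\big|(P_n-P)\{1_I(\xi_t)f(Y)\}\big|\le C(1+\lambda)^\alpha v_t\sqrt\delta. \tag{9}
$$
Now
$$
K(w)=-\int_0^\infty1\{|w|\le\lambda\}\,dK(\lambda). \tag{10}
$$
For $k\le2$, the restriction of $w^k$ or $|w|^k$ to $[-\lambda,\lambda]$ is a signed mixture of indicators of subintervals, with total weight at most $2\lambda^k$. Integrating (9) and using (K) proves the first claim.

For the second claim, only net points with $v_j\ge c\gamma h$ are needed, and $\log(1+j)\le C\log(1/h)$. The same argument applies. ∎

Define
$$
A_t=v_t^{-1}P\{K(\xi_t)(1,\xi_t)'(1,\xi_t)\},\qquad r_t=v_t^{-1}K(\xi_t)\,(1,0)A_t^{-1}(1,\xi_t)',\qquad L_tf=P\{r_tf(Y)\}.
$$
Define $\hat A_t$, $\hat r_t$ and $\hat L_t$ in the same way with $P_n$ in place of $P$. Then $\hat r_t$ gives the weights in (2), and $\hat\Lambda(\omega,t)=\hat L_td^2(\cdot,\omega)$. Put $k_t=v_t^{-1}K(\xi_t)(1+|\xi_t|)$.

**Lemma 3.** *Under (D) and (K), uniformly in $t$,*
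$$
\|A_t^{-1}\|\le C,\quad Pr_t=1,\quad P(r_t\xi_t)=0,\quad|r_t|\le Ck_t,\quad P\{k_t(1+|\xi_t|)^2\}\le C.
$$
*In either setting of Lemma 2, let $\delta$ be sufficiently small. Then, with probability at least $1-Ce^{-\zeta}$, for all $t$ in the corresponding range, $\hat A_t$ is invertible, $|\hat r_t|\le Ck_t$, and $\sup_{f\in\mathcal F}|\hat L_tf-L_tf|\le C\sqrt\delta$.*

*Proof.* The moment bound follows from (10), (D) and (K).

Choose a compact interval $I\subset(0,\infty)$ of positive length on which $K\ge c$. One of $u\pm hI$ lies in $\mathcal U_\theta$, and by (D) its first and last thirds each have probability at least $cv_t$. A linear polynomial in $\xi_t$ with a unit coefficient vector is bounded away from zero on one of these thirds, since it cannot be small at two separated points. Thus the smallest eigenvalue of $A_t$ is at least $c$. The statements about $r_t$ now follow from its definition.

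Lemma 2, applied to $\mathcal F\cup\{1\}$, gives $\|\hat A_t-A_t\|\le C\sqrt\delta$, and hence $\|\hat A_t^{-1}-A_t^{-1}\|\le C\sqrt\delta$. It gives the same bound for the estimation error of the bounded vector $v_t^{-1}P\{K(\xi_t)(1,\xi_t)'f(Y)\}$. The remaining claims follow. ∎

**Lemma 4.** *Assumption (G) implies (D). Under (G) there is $c_0>0$ with the following property. For any $\lambda\ge1$ and $\eta>0$ there is $c>0$ such that, for all small $h$, one can find $t_1,\dots,t_J\in T$ and $\bar v>0$ with*
$$
c_0\bar v\le v_{t_j}\le\bar v,\qquad\log(1+J)\ge c\,\tau(h)\bar v,\qquad P\{S_{t_j}(\lambda)\cap S_{t_k}(\lambda)\}\le\eta\bar v\quad(j\ne k).
$$

*Proof.* Under (G) i), assumption (D) holds with $\alpha=1$. Take $\bar v=Ch$ and $J\asymp1/(\lambda h)$ parallel windows with centers $3\lambda h$ apart. The bound on $\log(1+J)$ follows from (4).

Now assume (G) ii). Let $B=\{z\in\mathcal X:|\ell_t(z)|\le b\}$, and contract $B$ by the factor $1-\epsilon$ towards a zero of $\ell_t$ in $\mathcal X$, where $\epsilon=1/(2Gp)$. The part removed has volume at most $p\epsilon|B|$, and hence mass at most $P(B)/2$. Thus $v_b(t)\le2v_{(1-\epsilon)b}(t)$, and iteration gives (D).

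Take the net of Lemma 1 for a large $a$. Let $j^*$ maximize $\log(1+j)/v_j$, put $\bar v=v_{j^*}$, and keep the indices $j^*/2\le j\le j^*$. For these indices, maximality gives
$$
v_j\ge\bar v\,\frac{\log(1+j)}{\log(1+j^*)}\ge\frac{\bar v}2.
$$
Their number $J$ satisfies $\log(1+J)\ge\frac12\log(1+j^*)\ge c\tau(h)\bar v$.

Consider two retained indices $j\neq k$. After interchanging them if necessary, $q_{t_k}(z)\ge e^aq_{t_j}(z)$ for some $z$. Then $|\ell_{t_k}(z)|\ge(e^a-1)q_{t_j}(z)$, and (6) gives $\|\ell_{t_k}\|_{t_j}\ge L:=(e^a-1)/2$.

If $B=S_{t_j}(\lambda)$ meets $S_{t_k}(\lambda)$, its width in the direction $\theta_k$ is therefore at least $(L-\lambda)h$. Any section of $B$ orthogonal to $\theta_k$ has area at most $p|B|$ divided by that width, because $B$ contains the two cones joining the section to its extreme points in that direction. By (G) ii) and (D),
$$
P\{B\cap S_{t_k}(\lambda)\}\le G\,\frac{2p\lambda}{L-\lambda}\,D\lambda^\alpha\bar v.
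$$
This is at most $\eta\bar v$ for a sufficiently large fixed $a$. ∎

**Lemma 5.** *(a) If $\Omega$ is a subset of a Hilbert space, then $R_n\le2$.*

*(b) Let $\mathcal N(\epsilon,\cdot)$ denote covering numbers, and $B_r(\tilde\omega)$ the closed ball of radius $r$. If $\Omega$ is totally bounded and*
$$
\sup_{r\le2r_0}\ \sup_{\tilde\omega\in g(T)}\int_0^1\sqrt{1+\log\mathcal N\{\epsilon r,B_r(\tilde\omega)\}}\,d\epsilon<\infty,
$$
*then $R_n=O(\sqrt{\log n})$.*

*Proof.* (a) Place the origin in $\Omega$. Every $f\in\mathcal F_n$ has the form $\langle e,y\rangle+b$ with $\|e\|\le1$ and $|b|\le1$. Both $E\|\sum_{i\le m}\varepsilon_iy_i\|$ and $E|\sum_{i\le m}\varepsilon_i|$ are at most $\sqrt m$.

(b) The hypothesis bounds $\mathcal N\{r/4,B_r(\tilde\omega)\}$ uniformly. Repeated halving therefore gives an $n^{-2}$-net in $g(T)$ of size polynomial in $n$. Moving $\tilde\omega$ to this net changes $f$ by $O(1/n)$ uniformly, which is negligible because $m\le n$.

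Fix a net point $\tilde\omega$, and divide the remaining functions into $O(\log n)$ shells on which $\max\{d(\omega,\tilde\omega),1/n\}\in[r/2,r]$. On such a shell, $\omega\mapsto f$ is $(4/r)$-Lipschitz in the supremum norm. Dudley's entropy bound gives $R\le C$ for each shell. By the bounded differences inequality, the union of these polynomially many classes has $R\le C\sqrt{\log n}$. ∎

### 6.2 Proofs of main results

**Proof of Theorem 1.** Subdividing an interval shows that, for 1-Lipschitz $f$,
$$
|Q_{\theta,\theta'X}f-Q_tf|\le(1+|\xi_t|)\varpi(h). \tag{11}
$$
The functions $f_\omega=d^2(\cdot,\omega)$ are 2-Lipschitz, so Lemma 3 gives
$$
\sup_{t,\omega}|L_tf_\omega-\Lambda(\omega,t)|\le C\varpi(h). \tag{12}
$$

Fix $\eta>0$, and choose $b>0$ with $\varpi(b)\le\eta$. By (D), $\inf_tv_b(t)>0$. By separability, there is a finite set $F\subset\Omega$ such that $\phi=d(\cdot,F)$ satisfies $E\phi(Y)\le\eta\inf_tv_b(t)$. Averaging over the window of half-width $b$ gives $Q_t\phi\le2\eta$ for every $t$. By (11) and Lemma 3,
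$$
P\{k_t\phi(Y)\}\le C\{\eta+\varpi(h)\}.
$$
Since $n/\tau(h)\to\infty$, (4) gives $nv_*\to\infty$. Lemma 2, applied to $\{\phi\}$, then shows that the same bound holds for $P_n\{k_t\phi(Y)\}$, up to a uniform $o_P(1)$ term.

Let $\pi$ be a measurable nearest-point map onto $F$, so that $|f_\omega-f_\omega\circ\pi|\le2\phi$. Grouping a signed sum by the value of $\pi$ and using the Cauchy–Schwarz inequality gives $R(\{f_\omega\circ\pi\})\le\sqrt{\#F}$. By Lemma 3, with probability tending to one,
$$
\begin{aligned}
\sup_{t,\omega}|(\hat L_t-L_t)f_\omega|
&\le\sup_{t,\omega}|(\hat L_t-L_t)(f_\omega\circ\pi)|+C\sup_t(P_n+P)\{k_t\phi(Y)\}\\
&\le C\{\eta+\varpi(h)\}+o_P(1).
\end{aligned}
$$
Here $C$ does not depend on $\eta$. Together with (12), this proves the first assertion.

The second follows from (M), because
$$
\Lambda(\hat g(t),t)-\Lambda(g(t),t)\le2\sup|\hat\Lambda-\Lambda|+n^{-2}.
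$$
For almost sure convergence, take $\zeta=2\log n$ in Lemmas 2 and 3 and apply the Borel–Cantelli lemma. ∎

**Proof of Theorem 2.** Let $K$ vanish outside $[-\lambda,\lambda]$, with $\lambda\ge1$. Take the windows of Lemma 4, with $\eta$ to be fixed below. Let $C_0$ be a large constant, chosen after $\eta$.

Suppose first that $n\bar v\le C_0$. The set $S_{t_1}(\lambda)$ has mass at most $\min\{C\bar v,1/2\}$, so it contains no observation with probability at least $c$. On that event $\Delta_n=1$.

Now suppose that $n\bar v>C_0$. By Bernstein's inequality and Lemma 3, each of the events
$$
\|\hat A_{t_j}^{-1}\|\le C,\qquad P_n\{S_{t_j}(\lambda)\}\le C\bar v,\qquad P_n\{S_{t_j}(\lambda)\cap S_{t_k}(\lambda)\}\le2\eta\bar v\quad(j\neq k)
$$
fails with probability at most $Ce^{-c_1n\bar v}$. Here $c_1$ may depend on $\eta$, but $C$ does not. Retain $J_1=\min\{J,\lfloor e^{c_1n\bar v/4}\rfloor\}$ of the windows. For large $C_0$, all these events hold for the retained windows with probability at least $1/2$. Condition on a design $X_1,\dots,X_n$ for which they hold.

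Let $\mathbf w_j\in\mathbb R^n$ be the vector of weights $\hat r_i/n$ at $t_j$. Its entries sum to one and are bounded by $C/(n\bar v)$, and at most $Cn\bar v$ of them are nonzero. Hence
$$
\|\mathbf w_j\|^2\ge\frac c{n\bar v},\qquad|\langle\mathbf w_j,\mathbf w_k\rangle|\le\frac{C\eta}{n\bar v}\quad(j\ne k),
$$
with $c$ and $C$ independent of $\eta$. Fix $\eta$ so small that $0,\mathbf w_1,\dots,\mathbf w_{J_1}$ are separated by $c/\sqrt{n\bar v}$.

We use Sudakov's inequality for random signs [20, Section 6.4]. It states that $m$ vectors $\mathbf w$ with Euclidean separation $a$ and entries bounded by $b$ satisfy $E\max\langle\mathbf w,\varepsilon\rangle\ge c\min\{a\sqrt{\log m},a^2/b\}$. Therefore
$$
\Gamma:=E_\varepsilon\max_j|\langle\mathbf w_j,\varepsilon\rangle|\ge c\min\Big\{\sqrt{\frac{\log(1+J_1)}{n\bar v}},1\Big\}\ge c\min\Big\{\sqrt{\frac{\tau(h)}n},1\Big\}.
$$

Let $\tilde Y_i$ be conditionally independent copies of the $Y_i$, and put $V=\max_j|\sum_i\mathbf w_{ji}(Y_i-\tilde Y_i)|$. Given the design, the differences are independent, symmetric and bounded by one, with mean absolute value at least $2\sigma^2$. Jensen's inequality and the contraction principle give $EV\ge2\sigma^2\Gamma$. The contraction principle and Kahane's inequality give $EV^2\le C\Gamma^2$. By the Paley–Zygmund inequality, $V\ge\sigma^2\Gamma$ with probability at least $c$. The triangle inequality then shows that, with probability at least $c/2$,
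$$
\max_j\Big|\sum_i\mathbf w_{ji}Y_i-g(t_j)\Big|\ge\sigma^2\Gamma/2.
$$

Finally, $\hat g(t_j)$ is within $1/n$ of the projection of $\sum_i\mathbf w_{ji}Y_i$ onto $[0,1]$. The variance bound forces $E(Y\mid X)\in[\sigma^2,1-\sigma^2]$, and by (C) every $g(t)$ lies in this interval. Thus $\Delta_n\ge\min\{\sigma^2\Gamma/2,\sigma^2\}-1/n$. The last term is negligible, because $\tau(h)$ and $n>C_0/\bar v$ are both large for small $h$.

Assumption (M) holds automatically on $[0,1]$, so the equivalence follows from Theorem 1. ∎

**Proof of Theorem 3.** Taylor's formula, (S), and the identities $Pr_t=1$ and $P(r_t\xi_t)=0$ give
$$
|L_tf-Q_tf|\le Ch^sP(|r_t||\xi_t|^s)\le Ch^s\qquad(f\in\mathcal F_n).
$$
By Lemma 3, $\sup_{t,f}|\hat L_tf-Q_tf|=O_P(e_n)$.

Write $d_t=d\{\hat g(t),g(t)\}$. With probability tending to one, $d_t\le r_0$ for all $t$. This is trivial if $r_0=1$, and follows from Theorem 1 otherwise. If $d_t\ge1/n$, then
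$$
f=\{d^2(\cdot,\hat g(t))-d^2(\cdot,g(t))\}/(2d_t)
$$
belongs to $\mathcal F_n$. The definition of $\hat g$ gives $\hat L_tf\le1/n$, whereas (S) gives $Q_tf\ge cd_t^{\beta-1}$. Hence $d_t^{\beta-1}=O_P(e_n)$ uniformly over such $t$, which proves the rate. This comparison of growth with increments is familiar for Fréchet means; see [19].

For the restricted supremum, use the second setting of Lemma 2, both here and in the proof of Theorem 1. ∎

**Proof of Theorem 4.** By (3), $\tau$ is continuous and decreases from $\infty$ to $0$ on $(0,1)$. Thus $h=h_n$ is well defined and tends to zero. The upper bound follows from Theorem 3 with $r_0=1$, $\beta=2$ and $R_n\le2$. All constants in its proof are uniform over $\mathcal P_s$.

For the lower bound, take the windows $S_j=S_{t_j}$ of Lemma 4 with $\lambda=1$ and small $\eta$. Let $\mathbb B$ be the unit ball. By John's theorem, there are points $z_j$ and matrices $M_j$ with
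$$
z_j+M_j\mathbb B\subset S_j\subset z_j+pM_j\mathbb B.
$$
Fix a smooth, radial, nonzero function $\psi$ with values in $[0,1]$ and support in $\mathbb B/2$. Put $\psi_j(z)=\psi\{M_j^{-1}(z-z_j)\}$ and $\psi_0=0$. Under $P_j$, let $Y$ given $X$ be Bernoulli with mean $1/2+\epsilon h^s\psi_j(X)$, where $\epsilon$ is a small constant. Denote the corresponding target by $g_j$.

*Smoothness.* Fix $\theta$ and $j\ge1$, and put $b=\|M_j'\theta\|$. Since $S_j$ contains a ball of radius $ch$, we have $b\ge ch$. Let $V_\theta(u)$ be the area of the section $\{z\in\mathcal X:\theta'z=u\}$, and let $\Psi(w)$ be the integral of $\psi$ over $\{z:z_1=w\}$. Then $g_j(\theta,\cdot)=1/2+\epsilon h^s\chi$, where
$$
\chi(u)=\frac{|\det M_j|}{b\,V_\theta(u)}\,\Psi\Big(\frac{u-\theta'z_j}b\Big).
$$
On the support of $\chi$, the inscribed ellipsoid gives $V_\theta\ge c|\det M_j|/b$, and $u$ is at distance at least $b/2$ from the endpoints of $\mathcal U_\theta$. By Brunn's theorem, $V_\theta^{1/(p-1)}$ is concave, so $|V_\theta'|\le CV_\theta/b$ almost everywhere on that support. Thus $0\le\chi\le1$, and $\chi$ is $(C/h)$-Lipschitz.

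If $\mathcal X$ is an ellipsoid and $\mathcal U_\theta=[u_-,u_+]$, then $V_\theta(u)$ is proportional to $\{(u-u_-)(u_+-u)\}^{(p-1)/2}$. In that case also $|V_\theta''|\le CV_\theta/b^2$ on the support of $\chi$, so $|\chi''|\le C/h^2$. In both cases of the theorem, $h^s\chi$ has bounded $s$-Hölder seminorm. Hence $P_j\in\mathcal P_s$ for small $\epsilon$.

*Separation.* Let $j\ge1$ and $k\ne j$. Averaging $(g_j-g_k)(\theta_j,\theta_j'X)$ over $X\in S_j$ gives
$$
\sup_T|g_j-g_k|\ge\epsilon h^s\,\frac{E[(\psi_j-\psi_k)(X)1_{S_j}(X)]}{v_{t_j}}\ge\epsilon h^s(c-\eta/c_0).
$$
Here $c$ depends only on $p$ and $\psi$, so we may fix $\eta=cc_0/2$.

*Information.* The Kullback–Leibler divergence of $P_j^n$ from $P_0^n$ is at most
$$
4n\epsilon^2h^{2s}\bar v=4\epsilon^2\tau(h)\bar v\le C\epsilon^2\log(1+J).
$$
For small $\epsilon$, the conclusion follows from the multiple-hypothesis bound [22, Theorem 2.5] when $J\ge2$, and from the two-point bound [22, Theorem 2.2] when $J=1$. ∎

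**Proof of Corollary 1.** Let $\varpi_\gamma$ be the modulus in (C) on $T_\gamma$. For $t\in T_{2\gamma}$, inequality (11) holds with $\varpi_\gamma(h)+h/\gamma$ in place of $\varpi(h)$. Indeed, its left side is at most one, and $h|\xi_t|\ge\gamma$ whenever $(\theta,\theta'X)\notin T_\gamma$. The proof of Theorem 1, with $b\le\gamma$ and the second setting of Lemma 2, therefore gives
$$
\sup\big\{d(\hat g(t),g(t)):t\in T_{2\gamma},\ v_t\ge\gamma h\big\}=o_P(1). \tag{13}
$$

We next bound, uniformly in $\theta$, the fraction of the points $(\theta,\theta'X_i)$ that are excluded from (13). Consider an end interval of $\mathcal U_\theta$ of length $2\gamma$. It is followed by $c\log(1/\gamma)$ disjoint intervals of successively doubled length, and by (D) each of these carries at least a fixed multiple of its mass. That mass is therefore at most $C/\log(1/\gamma)$. The Glivenko–Cantelli theorem for slabs transfers this bound to the sample.

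Now partition the line into intervals of length $h$. At most $C/h$ of them meet $\mathcal U_\theta$. If $v_h(\theta,\theta'X_i)<\gamma h$, then the interval containing $\theta'X_i$ has mass less than $\gamma h$. By the relative VC inequality, $P_n(B)\le2P(B)+C\log n/n$ for all slabs $B$, with probability tending to one. Such observations thus form a fraction of at most $C\gamma+C\log n/(nh)$.

Letting $n\to\infty$ and then $\gamma\to0$, we obtain
$$
\sup_\theta\Big|W_n(\theta)-\frac1n\sum_{i=1}^nd^2\{Y_i,g(\theta,\theta'X_i)\}\Big|=o_P(1).
$$

For fixed $h$, the map $t\mapsto L_tf_\omega$ is continuous, uniformly in $\omega$. By the local version of (12), the same is true of $t\mapsto\Lambda(\omega,t)$ on each $T_{2\gamma}$. Assumption (M) then makes $g$ continuous there. The endpoints of $\mathcal U_\theta$ have no mass, so the bounded function $\theta\mapsto d^2\{Y,g(\theta,\theta'X)\}$ is almost surely continuous at each $\theta$. It follows that $W$ is continuous and that the uniform law of large numbers applies on the sphere. Hence $\sup_\theta|W_n-W|=o_P(1)$, and identifiability completes the proof. ∎

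**Proof of Proposition 1.** Part (a) is immediate from (3).

For (b), let $H(\theta)=\max_{z\in\mathcal H}\theta'z$. This function is convex, positively homogeneous and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every unit vector. Hence there are a constant $C$ and a set of directions of positive measure on which, with $x_\theta=\nabla H(\theta)$,
$$
H(\theta+y)\le H(\theta)+x_\theta'y+C\|y\|^2\qquad\text{for all }y\in\mathbb R^p.
$$
For such $\theta$, any $z\in\mathcal H$ with $\theta'z\ge H(\theta)-2h$ satisfies $y'(z-x_\theta)\le2h+C\|y\|^2$ for all $y$. Thus $\|z-x_\theta\|^2\le8Ch$, and the cap of depth $2h$ has mass $O(h^{(p+1)/2})$.

The cap of depth $h$ has volume at least $cv_*\ge c/\tau(h)$, by boundedness of the density and (4). Restrict the expectation in (3) to these directions and to $Z$ in this cap. This gives
$$
h^p\ge c\,\tau(h)^{-1}\exp\{-C\tau(h)h^{(p+1)/2}\}.
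$$
So $x=\tau(h)h^{(p+1)/2}$ satisfies $xe^{Cx}\ge ch^{-(p-1)/2}$, and $x\ge c\log(1/h)$.

For (c), let $V_\theta(u)$ be the section area as before, and let $b$ be the distance from $u$ to the nearer endpoint of $\mathcal U_\theta$. Three bounds follow from convexity.

- The cone joining the section to the farther extreme point gives $v_h(\theta,u)\ge chV_\theta(u)$.
- Contracting a fixed inscribed ball towards an extreme point, until its center lies on the section, gives $V_\theta(u)\ge cb^{p-1}$.
- Every window contains a ball of radius $ch$, so $v_h(\theta,u)\ge ch^p$.

Consequently, $x(u)=v_h(\theta,u)/h^p$ satisfies $x(u)\ge c(1+b/h)$. With $\Phi$ as in Lemma 1,
$$
\Phi(Lh^{-p})\le\frac Ch\sup_\theta\int_{\mathcal U_\theta}x(u)e^{-Lx(u)}\,du\le C\int_0^\infty e^{-c(L-1)(1+w)}\,dw<1
$$
for a large constant $L$. Hence $\tau(h)\le Lh^{-p}$.

At a vertex there is a window of diameter $O(h)$, so $v_*\le Ch^p$ and (4) gives $\tau(h)\ge ch^{-p}$. If $\mathcal X$ is a union of balls of a fixed radius, every window meets one of them in volume at least $ch^{(p+1)/2}$. The upper bound in (4) then matches (b). ∎
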